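# Sharp Sample Sizes for PAC Learning in Sup Norm with Orthonormal Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qiao, Rao and Protopopescu gave sample sizes for learning a Euclidean class of regressions in sup norm by the Nadaraya–Watson estimator on a general orthonormal system. We determine the best accuracy that any learner can guarantee under their conditions, including its exact asymptotic constant. Without the Euclidean condition, a properly truncated Nadaraya–Watson estimator is exactly optimal; with it, a modified estimator is. We then remove all smoothness assumptions on the marginal distribution. The sample size remains singly exponential for Euclidean classes and becomes doubly exponential otherwise, again with exact constants.

## 1 Introduction

A guarantee in the Probably Approximately Correct (PAC) sense [20] names a sample size that suffices for a given accuracy and confidence. For regression under an integrated cost, such sizes follow from covering numbers [5]. The sup norm cost also calls for smoothness, and exact asymptotic constants are known for Hölder classes [3, 8].

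Less is known when smoothness is expressed through a general orthonormal system. Bounds for series least squares [1, 2] multiply the approximation error by a Lebesgue constant that depends on the design. Maran and Szepesvári [13] show that this constant can be very unstable, and reduce it with auxiliary features. Peng [15] restores the optimal rate for Legendre sieves by a Sobolev penalty. The main theorem of Qiao, Rao and Protopopescu [16, Theorem 4] involves no Lebesgue constant and covers every system of polynomial growth. They left lower bounds open. We replace their sample size by one whose logarithm is asymptotically optimal.

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$, where $X$ lies in a compact set $B\subset\mathbb R$ and has density $f$. Put $g(x)=E(Y\mid X=x)$ and $m=fg$. We assume throughout that
$$|g|\le1,\qquad E(Y^2\mid X)\le\sigma^2,\qquad \sigma\ge1 .$$
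No moment bound is stated in [16], whose proof sets the noise term to zero. One is needed, since rare large labels can otherwise shift $g$ unobserved. The Nadaraya–Watson estimator based on $\{\phi_k\}$ is $\hat m_s/\hat f_s$, where
$$\hat m_s=\frac1n\sum_{k\le s}\sum_{i\le n}Y_i\phi_k(X_i)\phi_k,\qquad \hat f_s=\frac1n\sum_{k\le s}\sum_{i\le n}\phi_k(X_i)\phi_k .$$
We seek the least $n$ for which some estimator satisfies $P(\sup_B|\hat g-g|>\epsilon)\le\delta$.

Suppose that $|\phi_k|=O(k^w)$, that $f\ge u$, and that the expansions of $f$ and $m$ have uniform remainders at most $C_1(\ln k)^{-\eta}$ and $C_2(\ln k)^{-\eta}$. The argument of [16] requires
$$\ln n\ge(2+3w)\Big(\frac{4\max(C_1,C_2)}{u\epsilon}\Big)^{1/\eta},\tag{1.1}$$
and the size stated there is larger for small $\epsilon$. We show that under their conditions the correct value, as $\epsilon\to0$, is
$$\ln n\sim\Big(\frac{C_1(2+2w)^\eta+C_2(1+2w)^\eta}{u\epsilon}\Big)^{1/\eta}.\tag{1.2}$$
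As in [16], the guarantee must hold for all systems with the given growth. Optimality is meant in this sense, and particular systems can be easier.

Section 3 proves (1.2). Section 4 treats marginal distributions with no smoothness, and Section 5 treats polynomially decaying remainders.

## 2 Preliminaries

Write $\|h\|=\sup_B|h|$, and $\|h\|_2$ for the Lebesgue $L^2$ norm. Functions are extended by zero outside their domains, and the usual measurability of function classes is assumed. Let $P_s$ be the orthogonal projection onto $V_s=\operatorname{span}(\phi_1,\dots,\phi_s)$. Put $\Phi_s=(\phi_1,\dots,\phi_s)$ and $K_s=\sup_B|\Phi_s|^2$, assumed finite. Then
$$\|h\|\le\sqrt{K_s}\,\|h\|_2\qquad(h\in V_s).\tag{2.1}$$

A class $\mathcal G$ of functions bounded by 1 is *Euclidean* with parameters $(C_{\mathcal G},V)$ if, for each finitely supported probability $Q$ and $0<t\le1$, it is covered by at most $C_{\mathcal G}t^{-V}$ balls of radius $t$ in $L^1(Q)$. For *any* probability $Q$, it then contains a $2t$-net of at most this size. Indeed, a finite set with mutual distances above $2t$ keeps that property for some empirical measure of $Q$.

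We use two standard inequalities.

* *Hoeffding.* If independent centered variables range over intervals of lengths $2c_i$, then some partial sum exceeds $y$ in modulus with probability at most $2\exp(-y^2/(2\sum c_i^2))$.
* *Fano.* If $N$ laws have Kullback divergence at most $\kappa$ from a common law, then any test identifies them with average probability at most $(\kappa+\ln2)/\ln N$.

Let $W_0,W_1,\dots$ be the Walsh–Paley functions on $[0,1)$. Their Dirichlet kernels satisfy [18]
$$\Big|\sum_{j<k}W_j(x)\Big|\le\min(k,2/x).\tag{2.2}$$
For $R=4^a$ there are signs $e_j$ such that
$$\Gamma_R=R^{-1/2}\sum_{R\le j<2R}e_jW_j\quad\text{takes only the values }\pm1.\tag{2.3}$$
To see this, expand $(-1)^{x_1x_2+\dots+x_{2a-1}x_{2a}+x_{2a+1}}$, where $x_i$ are the binary digits of $x$.

The first lemma is the classical median-of-means bound; see [11].

**Lemma 1.** *Form $J\le n$ disjoint groups of size $\lfloor n/J\rfloor$ from $n$ independent copies of a variable with variance at most $v^2$. The median of the group averages is within $v\sqrt{8J/n}$ of the mean, except with probability $e^{-J/8}$.*

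**Proof:** Each average fails with probability at most $1/4$, by Chebyshev's inequality. By the one-sided Hoeffding inequality, at least half fail with probability at most $e^{-J/8}$. □

Our lower bounds are built on *skeletons*. A skeleton is a finite set $Z$, disjoint from $[0,1)$, together with functions $\psi_1,\dots,\psi_D$ on $[0,1)\cup Z$. We require that $|\psi_k|<2k^w$, where $w\ge0$, and that the restrictions to $[0,1)$ be orthonormal dyadic step functions. The *$k$th tail* of $h=\sum c_j\psi_j$ is $\sum_{j>k}c_j\psi_j$.

For a large integer $p$, map $|Z|$ intervals of length $2^{-p}$ at the right end of $[0,1]$ to the points of $Z$, and map the rest affinely onto $[0,1)$. Let $h^{(p)}$ be the composition of $h$ with this map.

**Lemma 2.** *For all large $p$ there is a complete orthonormal system on $[0,1]$, with $\|\phi_k\|\le2k^w$, such that the following holds for each $h=\sum c_j\psi_j$. The remainder $\|h^{(p)}-P_kh^{(p)}\|$ vanishes for $k\ge D$, and for $k<D$ it tends to the sup norm of the $k$th tail as $p\to\infty$.*

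**Proof:** Obtain $\phi_1,\dots,\phi_D$ from the $\psi_k^{(p)}$ by the Gram–Schmidt process. The Gram matrix tends to the identity, and hence so does the triangular change of basis. This gives the claims on remainders and on $\|\phi_k\|$ for $k\le D$.

We complete the system by a device in the spirit of [14]. The functions obtained so far lie in $\operatorname{span}\{W_j:j<R_0\}$ for some $R_0$. Take an orthonormal basis of their complement in this span, and assign to each of its elements $v$ a different large power of four $R\ge R_0$. Replace $v,W_R,\dots,W_{2R-1}$ by
$$\Gamma_R\quad\text{and}\quad e_jW_j+(v-\Gamma_R)/\sqrt R\qquad(R\le j<2R).$$
These functions are orthonormal, have the same span, and are bounded by 2. Append them and the remaining $W_j$ with $j\ge R_0$. □

Low-rank approximations of the identity matrix are a known source of hard instances [4]. We need an exact expansion with control of every tail, which we obtain by iterating Maurey's sampling argument.

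**Lemma 3.** *Fix $\gamma\in(0,1)$ and let $s$ be large. Put*
$$N=2^{\lfloor s^{1-\gamma}\rfloor},\qquad \zeta=s^{-\gamma/3},\qquad q(k)=\min\{1,(s/k)^{1/3}\}.$$
*The $N\times N$ matrix $H(\theta,z)=2\cdot\mathbf 1\{\theta=z\}-1$ has a finite expansion $\sum_{j\ge1}a_j(\theta)b_j(z)$, with $|a_j|\le6/(j+s)$ and $|b_j|\le1$, such that for all $k\ge0$ and all $\theta,z,x$,*
$$\Big|\sum_{j>k}a_j(\theta)b_j(z)\Big|\le(1+\zeta)q(k),\qquad \Big|\sum_{j>k}a_j(\theta)W_j(x)\Big|\le\zeta q(k).$$

**Proof:** Put $d_\ell=2^\ell s$ and $y_\ell=\zeta2^{-\ell/3}/20$. Since $y_\ell^2d_\ell=s^{1-2\gamma/3}2^{\ell/3}/400$,
$$\sum_{\ell\ge0}N^2d_\ell\exp(-y_\ell^2d_\ell/18)\to0\qquad(s\to\infty).\tag{2.4}$$
Let the random matrix $\xi$ equal $3ee^T$ with probability $2/3$, where $e$ is uniform on $\{\pm1\}^N$. Otherwise let all its entries be $-3$. It has rank one and mean $H$. Take independent copies and put $T_i=\sum_{j\le i}(\xi_j-H)$. By Hoeffding's inequality and (2.4), we can fix a realization in which all entries of $T_i$ have modulus at most $y_\ell d_\ell$ whenever $i\le d_\ell$.

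We arrange the terms of the expansion in blocks. Block 0 consists of $\xi_i/s$, $i\le s$. For $\ell\ge1$ and $d=d_{\ell-1}$, block $\ell$ consists of the pairs $\xi_{d+i}/d_\ell,\ -\xi_i/d_\ell$, for $i=1,\dots,d$. Thus block $\ell$ has $d_\ell$ terms, and blocks $0,\dots,\ell$ sum to $H+T_{d_\ell}/d_\ell$.

After $k$ terms of block 0, the remainder is $(1-k/s)H-T_k/s$, which is bounded entrywise by $1+y_0$. After $i$ pairs of block $\ell\ge1$, it is $-(T_d+T_{d+i}-T_i)/d_\ell$. A single term is at most $3/d_\ell\le y_\ell$, so every remainder in this block is at most $4y_\ell$.

Choose $L$ so large that $N$ divides $d_L$ and $Ny_{L-1}\le3$. Stop after block $L-1$, and split each column of the remainder into $d_L/N$ equal parts. These parts form the last block $L$. Its remainders are at most $y_{L-1}\le4y_L$.

Every term of block $\ell$ now has the form $a_j(\theta)b_j(z)$, with $|b_j|\le1$ and $|a_j|\le3/d_\ell\le6/(j+s)$. Indices in this block are less than $2d_\ell$, and $5y_\ell\le\zeta q(k)$ for $k<2d_\ell$. The first inequality follows.

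Finally, multiply each pair $(a_j,b_j)$ by an independent random sign, which leaves its product unchanged. The $W_j$ of block $\ell$ are constant on a common partition into at most $4d_\ell$ intervals. By Hoeffding's inequality and (2.4), some choice of signs makes $|\sum a_j(\theta)W_j(x)|\le y_\ell$ over every final segment of block $\ell$, for all $\ell,\theta,x$. Since $\sum_{i\ge\ell}y_i\le5y_\ell$, the second inequality follows. □

## 3 Main Result

Put $\rho_i(k)=C_i(\ln k)^{-\eta_i}$, with $C_i,\eta_i>0$. The conditions of [16] are the following.

**I.** $\|\phi_k\|\le u_2k^w$ for all $k$.

**IIa.** There are known classes $\mathcal F\ni f$ of densities and $\mathcal M\ni m$, whose members obey IIb and IIc, such that $\mathcal G=\{m'/f':m'\in\mathcal M,\ f'\in\mathcal F\}$ is Euclidean with parameters $(C_{\mathcal G},V)$.

**IIb.** $f\ge u>0$ on $B$.

**IIc.** $\|f-P_kf\|\le\rho_1(k)$ and $\|m-P_km\|\le\rho_2(k)$ for $k\ge2$.

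We also consider a weaker form of IIa.

**IIa⁻.** $g$ belongs to a known Euclidean class with parameters $(C_{\mathcal G},V)$.

Since $|P_2f|\le K_2$, condition IIc gives $f\le U:=K_2+\rho_1(2)$.

For statements about optimality, take $B=[0,1]$ and fix parameters with
$$w\ge0,\quad u_2\ge2,\quad u<1,\quad C_{\mathcal G}\ge6,\quad V\ge1,\quad 0<\delta<1/2.$$
Given a list of conditions, let $\epsilon_n$ be the infimum of all $\epsilon$ with the following property. For every admissible system on $B$ and all admissible classes, some learner that knows them achieves $P(\|\hat g-g\|>\epsilon)\le\delta$ under every admissible distribution.

**Theorem 4.** *Assume IIb and IIc. Let $s\ge2$ satisfy $\Delta_1:=\rho_1(s)+\sqrt{2UsK_s/(n\delta)}<u$.*

*(i) With probability at least $1-\delta$,*
$$\Big\|\frac{\hat m_s}{\hat f_s}-g\Big\|\le\frac{\Delta_1+\Delta_2}{u-\Delta_1},\qquad \Delta_2=\rho_2(s)+\sigma\sqrt{\frac{2UsK_s}{n\delta}} .$$

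*(ii) Assume also IIa. Let $r\ge2$ and $J:=\lceil8\ln(2C_{\mathcal G}^2(4n)^{2V}/\delta)\rceil\le n$. There is an estimator $\tilde m_r\in V_r$ such that $\tilde m_r/\hat f_s$ obeys the same bound with*
$$\Delta_2=\rho_2(r)+9\sigma\sqrt{UJK_r/n}.$$

*(iii) Under I, IIb and IIc, these estimators attain the optimal accuracy as $n\to\infty$:*

| Further condition | $u\,\epsilon_n/(1+o(1))$ | Attained by |
|---|---|---|
| none, or IIa⁻ | $C_1\big(\frac{2+2w}{\ln n}\big)^{\eta_1}+C_2\big(\frac{2+2w}{\ln n}\big)^{\eta_2}$ | $\hat m_s/\hat f_s$ |
| IIa | $C_1\big(\frac{2+2w}{\ln n}\big)^{\eta_1}+C_2\big(\frac{1+2w}{\ln n}\big)^{\eta_2}$ | $\tilde m_r/\hat f_s$ |

*One may take $s=\lfloor n^{1/(2+2w)}e^{-\sqrt{\ln n}}\rfloor$ and $r=\lfloor n^{1/(1+2w)}e^{-\sqrt{\ln n}}\rfloor$.*

Inverting the second row, with $\eta_1=\eta_2$, gives (1.2).

**Proof:** *Part (i).* Orthonormality gives
$$E\|\hat f_s-P_sf\|_2^2\le Us/n,\qquad E\|\hat m_s-P_sm\|_2^2\le\sigma^2Us/n.$$
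By Markov's inequality and (2.1), each of the bounds $\|\hat f_s-f\|\le\Delta_1$ and $\|\hat m_s-m\|\le\Delta_2$ fails with probability at most $\delta/2$. Now use the identity
$$\frac{\hat m_s}{\hat f_s}-g=\frac{(\hat m_s-m)-g(\hat f_s-f)}{\hat f_s}.$$

*Part (ii).* Fix $f'\in\mathcal F$. Then $\mathcal M\subset f'\mathcal G$, and
$$\|f'g_1-f'g_2\|_2^2\le2U\int|g_1-g_2|f'.$$
Hence $\mathcal M$ is covered by at most $C_{\mathcal G}(4n)^V$ balls of radius $t=\sqrt{U/n}$ in $L^2$. Let $\mathcal T\subset\mathbb R^r$ consist of the coefficient vectors of their centers. Some $c^*\in\mathcal T$ is within $t$ of the coefficient vector $c=E\,Y\Phi_r(X)$ of $m$.

For each normalized difference $v$ of two points of $\mathcal T$, let $\hat c(v)$ be the median of means of $Y\langle v,\Phi_r(X)\rangle$. This variable has second moment at most $\sigma^2U$. By Lemma 1, with probability at least $1-\delta/2$, all these $v$ satisfy
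$$|\hat c(v)-\langle c,v\rangle|\le\Delta:=\sigma\sqrt{8UJ/n}.$$
Let $\tilde c\in\mathcal T$ minimize $\max_v|\hat c(v)-\langle\tilde c,v\rangle|$, and put $\tilde m_r=\langle\tilde c,\Phi_r\rangle$. The criterion is at most $\Delta+t$ at $c^*$. Taking $v$ parallel to $\tilde c-c^*$ gives $|\tilde c-c^*|\le2(\Delta+t)$. Thus $|\tilde c-c|\le2\Delta+3t\le9\sigma\sqrt{UJ/n}$, and we conclude as in (i).

*Part (iii), upper bounds.* Condition I gives $K_s\le u_2^2s^{1+2w}$. For the stated $s$ and $r$, the stochastic terms therefore decay faster than any power of $\ln n$. The remaining terms give the table.

*Part (iii), lower bounds.* It suffices to construct finitely many problems on a skeleton, with IIb and the tail bounds holding strictly on $[0,1)\cup Z$. The sample is drawn from $[0,1)$, while the error is also measured on $Z$.

Indeed, apply Lemma 2 and divide $f^{(p)}$ and $m^{(p)}$ by $\int f^{(p)}$, which tends to 1. The strict inequalities persist, and the Euclidean parameters are unchanged. For fixed $n$, the probability of sampling one of the short intervals tends to zero as $p\to\infty$. In the families below, $\int f^{(p)}$ is the same for all members, so IIa is preserved too.

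Fix $\gamma\in(0,1/2)$, $\beta\in(0,1)$ and $v\in(u,1)$. Apply Lemma 3 with $s=\lceil n^{1/(2+2w-2\gamma)}\rceil$, and let $Z=\{1,\dots,N\}$. Let $I_1,I_2$ be the halves of $[0,1)$, and let $W_j^i$ be $W_j$ compressed to $I_i$ and zero on the other half. Define
$$\psi_1=\sqrt2(\mathbf 1_{I_1}+v\mathbf 1_Z),\quad\psi_2=\sqrt2\,\mathbf 1_{I_2},\quad f_0=\frac{\psi_1+\psi_2}{\sqrt2},\quad m_0=\frac{\beta\psi_1}{\sqrt2}.$$
Let $\chi_j^i$ equal $W_j^i$ on $[0,1)$ and $s^wb_j$ on $Z$. Place $\sqrt2\chi_j^i$ in position $2(s+j)+i$ of the skeleton. Fill vacant positions with unused functions $\sqrt2W_j^i$, $j\ge1$, set to zero on $Z$. The functions
$$h_\theta^i=s^{-w}\sum_ja_j(\theta)\chi_j^i$$
equal $H(\theta,\cdot)$ on $Z$, have integral zero, and satisfy
$$n\|h_\theta^i\|_2^2\le18ns^{-1-2w}\le18s^{1-2\gamma}=o(\ln N).\tag{3.1}$$

The $k$th tail of $h^i_\theta$ consists of the terms with $j>k'=\max(0,\lfloor(k-i)/2\rfloor-s)$. For $k\ge8s$ we have $k'\ge k/4$. Put $\bar q(k)=\min\{1,(8s/k)^{1/3}\}$. By Lemma 3, this tail is at most $\zeta\bar q(k)$ on $[0,1)$ and at most $(1+\zeta)\bar q(k)$ on $Z$.

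On $Z$, the $k$th tails of $h_\theta^1$ and $h_\theta^2$ differ only if $k>2s$, and then by one term of size at most $12/(k-1)$. So the $k$th tail of $h_\theta^1-h_\theta^2$ is at most $\zeta\bar q(k)$ everywhere.

Put $A_i=(1-\gamma)\rho_i(8s)$. The function $k^{1/3}\rho_i(k)$ is eventually increasing, and $\zeta$ is a negative power of $s$. Hence, for large $n$,
$$\big((1+\zeta)A_i+\zeta A_2/\beta\big)\bar q(k)<\rho_i(8s)\bar q(k)\le\rho_i(k)\qquad(k\ge2).\tag{3.2}$$
Also put
$$g^\pm=\frac{\beta v\pm A_2}{v\mp A_1},\qquad d=\frac{g^+-g^-}2\ge\frac{\beta A_1+A_2}{v}.$$

*First row.* Take $Y=g_\theta(X)$, where $g_\theta=m_\theta/f_\theta$ and
$$m_\theta=m_0+A_2h_\theta^1,\qquad f_\theta=f_0-A_1h_\theta^2+\frac{A_2}{\beta}(h_\theta^1-h_\theta^2).$$
For large $n$, IIb holds strictly, and so does IIc by (3.2). The regression equals $\beta$ on $I_1$ and 0 on $I_2$. On $Z$ it equals $g^+$ at $\theta$ and $g^-$ elsewhere, and $0<g^-<g^+<1$.

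For any $Q$, at most $2/t$ points $\theta$ have mass at least $t/2$. The regressions indexed by the other points are within $t$ of one another in $L^1(Q)$. So the class is Euclidean with parameters $(3,1)$.

An estimate with error less than $d$ identifies $\theta$. The divergence of the sample law from the law with uniform $X$ is at most $n\|f_\theta-1\|_2^2$, which is $o(\ln N)$ by (3.1). By Fano's inequality, identification has average probability $o(1)$. Thus $\epsilon_n\ge d$ for large $n$. Letting $n\to\infty$, and then $\gamma\to0$, $\beta\to1$ and $v\to u$, proves the first row.

*Second row.* Keep the even positions of the skeleton and reassign the odd positions after the first. Let $r=\lceil n^{1/(1+2w)}\rceil$. For $1\le j\le r$, let $\chi_j$ equal $W_j^1$ on $[0,1)$ and $r^w$ on $Z$. Place $\sqrt2\chi_j$ in position $2(r+j)+1$, and fill vacancies with unused functions as before.

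The function $h=r^{-1-w}\sum_j\chi_j$ equals 1 on $Z$. Its tails are bounded by 1 and vanish for $k>4r$. Redefine $A_2=(1-\gamma)\rho_2(8r)$, and $g^\pm$ and $d$ accordingly. Take labels $Y=\pm1$ and
$$\mathcal F=\{f_0-A_1h_\theta^2:\theta\in Z\},\qquad\mathcal M=\{m_0+A_2h,\ m_0-A_2h\}.$$
Conditions IIb and IIc hold strictly. The numerators vanish on $I_2$, and the denominators equal 1 on $I_1$. So for each sign, the quotient indexed by $\theta$ agrees with one fixed function except at $\theta$. As above, IIa holds with parameters $(6,1)$.

Let $P_{\theta,\pm}$ be the sample laws. The divergence between $P_{\theta,+}$ and $P_{\theta,-}$ is $O(nA_2^2r^{-1-2w})=o(1)$, so their total variation distance is $o(1)$. Define
$$S=\{z\in Z:\hat g(z)>(g^++g^-)/2\}.$$
An error less than $d$ forces $\theta\in S$ under $P_{\theta,+}$, and $S\subset\{\theta\}$ under $P_{\theta,-}$. The two success probabilities therefore sum to at most
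$$P_{\theta,+}(S=\{\theta\})+P_{\theta,+}(|S|\ge2)+P_{\theta,-}(|S|\le1)\le P_{\theta,+}(S=\{\theta\})+1+o(1).$$
By (3.1) and Fano's inequality, the first term has average $o(1)$ over $\theta$. Some problem thus has failure probability at least $1/2-o(1)>\delta$. Passing to the same limits proves the second row. □

**Example 3.1:** For a uniformly bounded system, such as the trigonometric one, let $\eta_1=\eta_2=1$ and $C_1=C_2=C$. Then (1.1) demands $n\ge e^{8C/(u\epsilon)}$. Theorem 4 replaces the 8 by $3+o(1)$, and by $4+o(1)$ if the Euclidean condition is dropped.

**Example 3.2:** For the Haar system, condition I forces $w\ge1/2$, but $K_s\le2s$. Parts (i) and (ii) therefore give the upper bounds of the table with $w=0$.

**Remark 3.1:** For small $\delta$, take the pointwise median of $\lceil8\ln(1/\delta)\rceil$ independent runs at confidence $3/4$. The sample size is then logarithmic in $1/\delta$.

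**Remark 3.2:** The lower bounds persist if $(X,Y)$ must have a joint density, as in [16], provided $\sigma>1$. Adding a small independent uniform variable to $Y$ supplies one and cannot help the learner.

## 4 Variations

We now impose smoothness on the regression alone. Let the system be orthonormal on $B$, let $\mu$ be the law of $X$, and let $\rho$ be positive and nonincreasing. Consider the conditions:

**IIb′.** $\mu$ dominates $u$ times Lebesgue measure on $B$.

**IId.** $\|g-P_kg\|\le\rho(k)$ for $k\ge2$.

The measure $\mu$ is unknown and need not have a density. Condition IId is an alternative to IIc, and we do not claim that either implies the other.

**Theorem 5.** *Under I, IIb′ and IId with $\rho(k)=C(\ln k)^{-\eta}$, the optimal accuracy and sample size are as follows.*

| Further condition | $\epsilon_n/(1+o(1))$ | Sample size for accuracy $\epsilon$ |
|---|---|---|
| IIa⁻ | $C\big(\frac{1+2w}{\ln n}\big)^\eta$ | $\ln n\sim(1+2w)(C/\epsilon)^{1/\eta}$ |
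| none | $C\big(\frac{1+2w}{2\eta\ln\ln n}\big)^\eta$ | $\ln\ln n\sim\frac{1+2w}{2\eta}(C/\epsilon)^{1/\eta}$ |

The second row rests on two lemmas. The first fits many terms by ridge regression and keeps only a few. It combines random-design ridge analysis [6] with a passage from $L^2$ to the sup norm like that in [9]. Penalized auxiliary features also appear in [13].

Fix $s\ge2$ and $D=2^Ls$, $L\ge1$. For $0\le\ell<L$, put $d_\ell=2^\ell s$. By John's theorem [7], the $d_\ell$-dimensional space $\operatorname{span}\{\phi_k:d_\ell<k\le2d_\ell\}$ has a Hilbert norm with $|q|_\ell\le\|q\|\le\sqrt{d_\ell}\,|q|_\ell$. Write $h\in V_D$ as $p+q$, where $p\in V_s$ and $q=\sum q_\ell$ has components in these spaces. Define
$$|q|_*^2=\sum_\ell\frac{\sqrt{d_\ell}}{\rho(d_\ell)}|q_\ell|_\ell^2,\qquad S=\sum_\ell\rho(d_\ell)\sqrt{d_\ell},\qquad J=16\ln\frac{2D}\delta,\qquad\lambda=\frac{SJ}n .$$
Let $\hat p+\hat q$ minimize $\frac1n\sum_i(Y_i-h(X_i))^2+\lambda|q|_*^2$. The estimator is $\hat p$.

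**Lemma 6.** *Assume IIb′, IId and $n\ge JK_s/u$. With probability at least $1-\delta$,*
$$\|\hat p-g\|\le\rho(s)+\sqrt{\frac{2K_s}u}\left(\rho(D)+2S\sqrt{\frac Jn}+\sigma\sqrt{\frac{2s}{n\delta}}\right).$$

**Proof:** The Cauchy–Schwarz inequality gives $\|q\|^2\le S|q|_*^2$. The components of $q^*=P_Dg-P_sg$ are bounded by $2\rho(d_\ell)$, so $|q^*|_*^2\le4S$.

Put $\mathcal Q(h)=\int h^2d\mu+\lambda|q|_*^2$, and define $\mathcal Q_n$ likewise with the empirical measure. By IIb′ and orthogonality, $\mathcal Q(h)\ge u\|p\|_2^2+\lambda|q|_*^2$. Consequently
$$h(x)^2\le(K_s/u+S/\lambda)\mathcal Q(h)\le(2n/J)\mathcal Q(h).$$

We use the matrix Chernoff inequality [19]. If independent positive semidefinite $D\times D$ matrices have norm at most $R$, and their means sum to the identity, then their sum dominates half the identity except with probability $De^{-1/(8R)}$. Apply it in coordinates orthonormal for $\mathcal Q$, with $R=2/J$, after cutting the deterministic penalty into small equal pieces. With probability at least $1-\delta/2$,
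$$\mathcal Q_n(h)\ge\tfrac12\mathcal Q(h)\ge\tfrac u2\|p\|_2^2\qquad(h\in V_D).\tag{4.1}$$

Condition on a design satisfying (4.1). Put $\xi_i=Y_i-g(X_i)$, and let $\langle\cdot,\cdot\rangle_n$ be the empirical inner product. The normal equations give $\hat p+\hat q-P_Dg=h_1+h_2$, where for all $h$,
$$\mathcal Q_n(h_1,h)=\langle g-P_Dg,h\rangle_n-\lambda\langle q^*,q\rangle_*,\qquad\mathcal Q_n(h_2,h)=\langle\xi,h\rangle_n .$$
Taking $h=h_1$ and $h=h_2$ yields
$$\mathcal Q_n(h_1)\le\rho(D)^2+4\lambda S,\qquad \mathcal Q_n(h_2)\le|\xi|^2/n.$$

Let $p_1,p_2$ be the components of $h_1,h_2$ in $V_s$. By (4.1),
$$\|p_1\|_2\le\sqrt{2/u}\,\big(\rho(D)+2S\sqrt{J/n}\big).$$
The linear map $\xi\mapsto p_2$ has rank at most $s$ and squared norm at most $2/(un)$. Hence $E\|p_2\|_2^2\le2\sigma^2s/(un)$. Markov's inequality and (2.1) finish the proof. □

The lower bound hides the regression by correlating it with the design, an idea of Robins and Ritov [17]. Moment matching through polynomial approximation of $1/x$ comes from Wu and Yang [21]; see [12] for its use with unknown sampling probabilities.

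**Lemma 7.** *Fix $\gamma\in(0,1)$. There is $c=c(u,\gamma)>0$ such that the following holds for large $n$. Let $M\ge2$ be the least power of two with $M\ge440\,n\log_2M$. Let $s\ge4$ be a power of four with $2s\le M$ and $\rho(2s)\le1$. Under I, IIb′ and IId, even with $Y=g(X)$,*
$$\epsilon_n\ge(1-\gamma)^2\min\Big\{\rho(2s),\ \frac{c\,s^{w+1/2}\rho(M)}{\ln\ln M}\Big\}.$$

**Proof:** *The prior.* Put $L=2\log_2M$ and $\Lambda=10L^2$. No polynomial of degree less than $L$ is within $1/8$ of $1/x$ on $[1,\Lambda]$. Such a polynomial would drop by at least $1/4$ between 1 and 2. But Markov's polynomial inequality bounds its derivative by $\frac94(L-1)^2/(\Lambda-1)<\frac14$.

By the alternation theorem, there is therefore a finitely supported signed measure $\nu$ on $[1,\Lambda]$, of total variation 1, which annihilates these polynomials and has $\int x^{-1}d\nu\ge1/8$.

Fix $p\in(0,1)$ with $(1+2p)u<1$, and define a random pair $(\lambda,\omega)$ as follows. For each atom $x$ of $\nu$, it equals $(x,\operatorname{sign}\nu\{x\})$ with probability $p|\nu\{x\}|/x$. With the remaining probability, $\lambda=1$ and $\omega$ is a fair sign. Then
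$$\kappa:=E\omega\ge p/8,\qquad E\lambda\le1+p,\qquad E\,\omega\lambda^j=0\quad(1\le j\le L).\tag{4.2}$$
Assign independent copies to the $M$ dyadic cells of $[0,1)$, and regard $\lambda$ and $\omega$ as step functions.

*The problems.* Take $Z=\{z\}$ and $\psi_k=W_{k-1}$ on $[0,1)$, for $k\le M$. With the signs of $\Gamma_s$ in (2.3), set $\psi_k(z)=s^we_{k-1}$ for $s<k\le2s$, and $\psi_k(z)=0$ otherwise. Every function constant on the cells extends to $z$ through its expansion.

Let $c=\gamma p/40$, let $A$ be $1-\gamma$ times the minimum in the statement, and put $a=A/(\kappa s^{w+1/2})$. On $[0,1)$ define
$$g=\pm a\Gamma_s\omega,\qquad f=\lambda\Big/\!\int\lambda ,$$
and set $f(z)=1$. Since $\operatorname{Var}\lambda\le2\Lambda$, we have $\int\lambda\le1+2p$, and hence $f>u$, with probability $1-o(1)$.

*The tails.* Split $\pm g=g_1+g_2$, where $g_1=a\kappa\Gamma_s$ and $g_2=a\Gamma_s(\omega-\kappa)$. Then $g_1(z)=A$. The tails of $g_1$ are bounded by $A$ everywhere and vanish for $k\ge2s$.

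Each tail of $g_2$ at $z$, including $g_2(z)$ itself, has the form $as^w\int F\,\Gamma_s(\omega-\kappa)$ with $\|F\|_2^2\le s$. By Hoeffding's inequality, all of these are at most $\gamma A/2$ in modulus, except with probability $2Me^{-\gamma^2\kappa^2M/8}$.

On $[0,1)$, a partial sum of $g_2$ at a given point has the form $a\sum_{i<M}c_i(\omega_i-\kappa)$. After renumbering the cells by a dyadic translation, (2.2) gives $|c_i|\le\min(1,2/i)$. The terms with $i\le\lceil\ln M\rceil$ contribute at most $a(4\ln\ln M+O(1))$. The others have $\sum c_i^2\le4/\ln M$, so they contribute more than $5a$ with probability at most $2M^{-25/8}$.

There are at most $M^2$ pairs of a partial sum and a cell. With probability $1-o(1)$, all tails of $g_2$ on $[0,1)$ are therefore at most
$$5a\ln\ln M<\gamma\rho(M).$$
On the intersection of these events, IId holds strictly, $|g|\le1$, and $\pm g(z)\ge(1-\gamma/2)A$.

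*Indistinguishability.* Give the learner a Poisson sample with mean $t\lambda_i$ in cell $i$, where $t=2n/M$. With probability $1-o(1)$ it has at least $n$ points, and then it supplies $n$ independent draws from $f$.

A cell reveals its count and, if the count is positive, the value $\pm\omega_i$. Expand the exponential and use (4.2). The total variation distance between the two signs, for one cell, is
$$\sum_{j\ge1}\Big|E\,\omega e^{-t\lambda}\frac{(t\lambda)^j}{j!}\Big|\le\sum_{r>L}\frac{(2t\Lambda)^r}{r!}\le\sum_{r>L}\Big(\frac{2et\Lambda}L\Big)^r\le2^{-L}=M^{-2}.$$
The cells are independent, so the distance for the whole sample is at most $1/M$.

On the events above, an error less than $(1-\gamma/2)A$ at $z$ reveals the sign. Hence one of the finitely many admissible problems has failure probability at least $1/2-o(1)$. Lemma 2 transfers this to $[0,1]$, as in Theorem 4. □

**Proof of Theorem 5:** *Second row.* In Lemma 6 take
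$$s=\lfloor(\ln n)^{(1-\gamma)2\eta/(1+2w)}\rfloor,\qquad \sqrt n\le D<2\sqrt n.$$
Then $S=O(n^{1/4})$, and the error is at most $\rho(s)+O((\ln n)^{-\gamma\eta})=(1+o(1))\rho(s)$. In Lemma 7 take $s\asymp(\ln n)^{(1+\gamma)2\eta/(1+2w)}$. The minimum there is then $\rho(2s)$ for large $n$. Let $\gamma\to0$.

*First row, upper bound.* We may use $2n$ observations. Let $\mu_n$ be the empirical measure of the first $n$ inputs. Choose a $2/n$-net $\mathcal G_0\subset\mathcal G$ in $L^1(\mu_n)$, of size at most $C_{\mathcal G}n^V$, and put $d(h)=\|h-g\|_{L^2(\mu)}$.

Apply [5, Theorem 11.4] to the labels $g(X_i)$. It shows that for $0<t<1$, except with probability $14C_{\mathcal G}(40/t)^Ve^{-nt/2568}$, every $h\in\mathcal G$ satisfies
$$d(h)^2\le2\int(h-g)^2d\mu_n+2t.$$
With probability $1-o(1)$, some $h^*\in\mathcal G_0$ therefore has $d(h^*)^2=O(\ln n/n)$.

On the second half we use the minimax median-of-means rule of [10]. Let $T(h,h')$ be the median of means of $(Y-h(X))^2-(Y-h'(X))^2$. This variable has mean $d(h)^2-d(h')^2$ and second moment at most $16\sigma^2(d(h)+d(h'))^2$. Take the number of groups $J$ to be a large multiple of $\ln n$, and put $\Delta=4\sigma\sqrt{8J/n}$. By Lemma 1, with probability $1-o(1)$, all pairs in $\mathcal G_0$ satisfy
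$$|T(h,h')-d(h)^2+d(h')^2|\le\Delta\,(d(h)+d(h')).$$

Let $\tilde g\in\mathcal G_0$ minimize $\max_{h'}T(\cdot,h')$. Then
$$T(\tilde g,h^*)\le\max_{h'}T(h^*,h')\le(d(h^*)+\Delta/2)^2,$$
which gives $(d(\tilde g)-\Delta/2)^2\le2(d(h^*)+\Delta/2)^2$. By (2.1) and IIb′,
$$\|P_s\tilde g-g\|\le\rho(s)+O\big(\sqrt{K_s\ln n/n}\big).$$
Take $s=\lfloor n^{1/(1+2w)}e^{-\sqrt{\ln n}}\rfloor$.

*First row, lower bound.* Use the skeleton with $Z=\{\pm1\}^s$ and $\psi_k=W_{k-1}$ on $[0,1)$, for $k\le2s$. On $Z$, put $\psi_1=1$ and $\psi_{s+j}(z)=s^wz_j$, and let the other functions vanish. Take $f=1$, labels $Y=\pm1$, and
$$g_\theta=As^{-1-w}\sum_{j\le s}\theta_j\psi_{s+j},\qquad\theta\in\{\pm1\}^s.\tag{4.3}$$
All tails are at most $A$, and they vanish for $k\ge2s$. On $Z$ we have $g_\theta(z)=A\langle\theta,z\rangle/s$. The divergence of the sample law from the law with $g=0$ is at most $nA^2s^{-1-2w}$.

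Let $s=\lceil n^{1/(1+2w)}\rceil$ and $A=(1-\gamma)\rho(2s)$. The two members of the Euclidean class $\{g_\theta,g_{-\theta}\}$ are $2A$ apart, and their sample laws have total variation distance $o(1)$. So $\epsilon_n\ge A$ for large $n$. Let $\gamma\to0$. □

## 5 Polynomial Decay

For polynomial remainders, the same lemmas show when a rough marginal distribution slows learning.

**Theorem 8.** *Let $\rho(k)=\rho_1(k)=\rho_2(k)=Ck^{-\alpha}$, with $\alpha>0$, and put*
$$\tau_1=\frac{\alpha}{2\alpha+2+2w},\qquad\tau_2=\frac{2\alpha^2}{2\alpha+1+2w}.$$
*Up to powers of $\ln n$, the accuracy $\epsilon_n$ is $n^{-\tau_1}$ under I, IIb and IIc, and $n^{-\min(\tau_1,\tau_2)}$ under I, IIb′ and IId.*

**Proof:** The proof of Theorem 4(i) does not use the form of $\rho_i$. With $s\asymp n^{\tau_1/\alpha}$ it gives the first upper bound.

For the second, apply Lemma 6 with $s\asymp n^{\min(\tau_1,\tau_2)/\alpha}$ and $n\le D<2n$. Here $S=O(\max(1,n^{1/2-\alpha})\ln n)$. Up to logarithms, the error is at most
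$$s^{-\alpha}+s^{w+1/2}n^{-\alpha}+s^{1+w}n^{-1/2}=O(s^{-\alpha}).$$

Lemma 7 with $s\asymp n^{\tau_2/\alpha}$ gives the lower bound with exponent $\tau_2$.

For $\tau_1$, use (4.3) with $s\asymp n^{\tau_1/\alpha}$ and $A=\rho(2s)/\ln n$. These problems satisfy both IIc and IId. By the Gilbert–Varshamov bound, there are at least $e^{s/8}$ sign vectors at mutual Hamming distance at least $s/4$. Their regressions are at least $A/2$ apart, and the divergences are $o(s)$. Fano's inequality gives $\epsilon_n\ge A/4$. □

The two exponents differ exactly when $4\alpha^2+(2+4w)\alpha<1+2w$. For uniformly bounded systems, this means $\alpha<(\sqrt5-1)/4$.

**Remark 5.1:** Suppose that the noise is conditionally sub-Gaussian, that $\Phi_s$ is Lipschitz with a constant polynomial in $s$, and that $\alpha>1/2$. In the proof of Lemma 6, $p_2(x)$ is a linear form in $\xi$ of squared norm at most $2K_s/(un)$. Also $S=O(1)$. With $D\asymp n$, a union bound over a grid of polynomial size then improves the conclusion to
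$$\|\hat p-g\|=O\big(s^{-\alpha}+\sqrt{K_s\ln n/n}\big).$$
The bounds of [1, 2, 13] take this form when the relevant Lebesgue constant is bounded. We need no such assumption, although IId is stronger than their hypothesis on best approximations.

## 6 Conclusions

Under the conditions of [16] and a second-moment bound, the optimal sample size is given by (1.2). This answers their question about lower bounds. If the Euclidean condition only locates the regression in a known class, no learner improves asymptotically on the Nadaraya–Watson estimator. If it holds for all quotients, it improves the estimation of the numerator. When only the regression is smooth, it separates singly from doubly exponential sample sizes.

Two questions remain open. Our lower bounds use specially constructed systems that depend on $n$, so the exact constant for an arbitrary fixed system is not determined. Theorem 8 also leaves the logarithmic factors undetermined.
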